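\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ave}{x_{\mathrm{ave}}}

\begin{document}
\title{Multiscale Averaging under Byzantine Faults: Order-Optimal Accuracy with a Constant Number of Messages per Node in Synchronous Grid and Geometric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical gossip averages $n$ values with a nearly linear number of messages, but it relies on a few representatives, any one of which can corrupt the result. We show that efficiency does not require this fragility. We consider synchronous networks whose nodes hold $O(\log n)$-bit values in $[0,1]$. For the $\sqrt n\times\sqrt n$ grid with known positions, we give a deterministic algorithm in which every node sends $O(1)$ messages of $O(\log n)$ bits. For every set of $f$ Byzantine nodes, all but $O(f^2)$ correct nodes output the same number, and this number is within $O(f^2/n)$ of the average. The algorithm does not know $f$ and uses no cryptography. For $2\le f\le\sqrt n/2$, both bounds are optimal up to constants, even with unlimited communication. On random geometric graphs with $\Delta=nr^2\ge100\log n$ and reliable local broadcast, $O(1)$ broadcasts per node give error $O((f+f^2/\Delta)/n)$ at all but $O(f^2/\Delta)$ correct nodes, with high probability over the graph. Finally, on every known connected graph with $f$ faulty links, polylogarithmically many messages per link limit the damage to twice what the removal of $f\,\mathrm{polylog}\,n$ links can disconnect.
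\end{abstract}

\section{Introduction}

Computing an average is a basic task in a wireless sensor network, and an averaging algorithm is judged mainly on two counts. It should use few transmissions, because transmissions drain batteries. It should also survive failures, because sensors are cheap and exposed. A spanning tree does well on the first count and badly on the second. Gossip algorithms were adopted for their robustness, and a long line of work has since reduced their cost on grids and random geometric graphs from roughly quadratic to roughly linear in the network size $n$ \cite{boyd,dimakis,benezit,narayanan,tr}.

The multiscale gossip algorithm of Tsianos and Rabbat \cite{tr} reaches nearly linear cost through a hierarchy. The network is divided recursively into cells, and one representative speaks for each cell at the next scale. This concentrates influence: a top-level representative that keeps announcing a fixed number pulls every estimate towards it. Tsianos and Rabbat discuss adversaries who drop messages or deactivate nodes, ask whether representatives are single points of failure, and leave a systematic treatment of failures open. This paper asks how much robustness is compatible with a linear number of messages.

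Geometry sets a limit. In a grid, $f$ faulty nodes can cut off a corner of about $f^2/2$ nodes. No algorithm can therefore promise an error below order $f^2/n$, or serve all but $o(f^2)$ nodes. Attaining this limit for all $f$ at once looks expensive. The sum of each $s\times s$ block must be protected against order $s$ faults, which suggests sending it over order $s$ disjoint paths of length $s$. That takes order $n$ transmissions at each of $\log n$ scales.

Our main contribution is an algorithm, called \emph{multiscale counting}, that attains the limit with a constant number of messages per node. It assumes synchronous rounds, known positions and values in $[0,1]$. The faulty nodes may behave arbitrarily and may be chosen with full knowledge of the algorithm and the data. All but $O(f^2)$ correct nodes reach exact agreement on a number within $O(f^2/n)$ of the average. We extend this to random geometric graphs with reliable local broadcast. We also prove a version for link faults on any known graph, which loses polylogarithmic factors and gives approximate agreement only.

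The main idea is to run about $\sqrt n$ hierarchies together, with different choices of representatives. Each hierarchy is a counter in base four, so a representative at level $j$ handles only one digit, of weight about $4^j$. A fault at that level does damage $O(4^j)$ and affects a fraction $2^{-j}$ of the hierarchies. It follows that most hierarchies have error $O(f^2)$. The hierarchies share their lower levels, and each level costs a node $O(1)$ bits, so all of them fit into a single sweep across the network.

Section~\ref{sec:back} gives the model and reviews earlier work. Section~\ref{sec:alg} describes the algorithm. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:an}. Section~\ref{sec:prac} addresses practical questions, and Section~\ref{sec:disc} concludes.

\section{Background and Problem Definition}\label{sec:back}

The network is a connected graph $G=(V,E)$ with $n$ nodes. Node $v$ holds a value $x_v\in[0,1]$ that is a multiple of $2^{-b}$. We write $X=\sum_v x_v$ and $\ave=X/n$. Communication proceeds in synchronous rounds. A \emph{message} is a single-hop transmission of $O(b+\log n)$ bits, and its receiver knows which neighbor sent it. On grids and geometric graphs we assume, as in \cite{tr}, that each node knows $n$ and the true positions of itself and its neighbors. We do not model interference or jamming.

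An unknown set of $f$ nodes is \emph{faulty} in the Byzantine sense \cite{lsp}. These nodes know everything, may collude, and may send arbitrary messages or none. The other nodes are \emph{correct}, and only their messages are counted. The target $\ave$ includes the original values of the faulty nodes. A bounded range of values is necessary, since otherwise one silent node could hide an arbitrary part of the sum. In our algorithms every scheduled message has a fixed set of legal values. A receiver replaces a missing or illegal value by zero.

Without faults, and for accuracy $\epsilon$ on random geometric graphs, neighbor gossip needs about $n^2\log\epsilon^{-1}$ messages \cite{boyd} and geographic gossip about $n^{3/2}\log\epsilon^{-1}$ \cite{dimakis}, up to logarithmic factors. Path averaging needs $O(n\log\epsilon^{-1})$ \cite{benezit}. Narayanan \cite{narayanan} gave a hierarchical scheme of cost $n^{1+o(1)}$, and multiscale gossip \cite{tr} uses $O(n\log\log n\,\log n)$ messages for accuracy $1/n$. These analyses do not cover Byzantine nodes.

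Resilient versions of gossip trim or clip the values received from neighbors \cite{leblanc,gaucher}, and their guarantees need a well connected graph. For instance, the analysis in \cite{gaucher} requires the Byzantine weight around each node to be at most a constant times the algebraic connectivity. On a large uniformly weighted grid this excludes even one fault. Haeupler et al.\ \cite{haeupler} give robust gossip algorithms for the mean when nodes can contact random partners anywhere in the network.

The idea of giving up a few correct nodes is due to Dwork, Peleg, Pippenger and Upfal \cite{dppu}, who called it almost-everywhere agreement. That line of work, including its extension to link faults \cite{cgo} and the recent construction of Bafna and Minzer \cite{bm}, designs sparse networks with good expansion. Here the network is given. The closest result we know for grids is the broadcast protocol of Maurer and Tixeuil \cite{mt}. On a grid of side $10^k$ it serves most nodes despite $2^{k-1}$ worst-case faults, which is about $n^{0.15}$. It is asynchronous and also tolerates a small constant density of random faults. Our grid algorithm has neither of these two properties, but it tolerates the optimal order $\sqrt n$ of worst-case faults and aggregates all $n$ values at linear cost. We know of no earlier averaging algorithm that combines linear cost with order-optimal Byzantine error on these topologies.

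Several of our ingredients are known. Replicating a computation and voting goes back to von Neumann \cite{vn}. Our counters round by carrying a residue forward, as in sigma-delta modulation. The analysis of faulty sorting networks through zero-one inputs follows Yao and Yao \cite{yy}. Agreement by recursion on two half committees is due to Berman, Garay and Perry \cite{bgp} and Coan and Welch \cite{cw}; see \cite{lp} for a recent almost-everywhere version on complete networks. Confining a proposed value to a trusted interval is related to \cite{sw}. Our result for general graphs combines R\"acke's decomposition \cite{racke,bkr} with committees joined by samplers, as used for example in \cite{ks}.

\section{Multiscale Counting}\label{sec:alg}

We describe the algorithm for the $\sqrt n\times\sqrt n$ grid. Let $L=2^J$ be the least power of two with $L\ge\max(8,\sqrt n)$.

It is convenient to work on an array of \emph{sites} $(i,t)$, with row $i$ and column $t$ in $\{0,\dots,2L-1\}$ and row $0$ on top. A site may send to any of the eight sites around it. To place a site in the grid, first replace each coordinate $u\ge L$ by $2L-1-u$, then multiply by $\sqrt n/L$ and round down. Each node hosts $O(1)$ sites. A message between sites takes at most two hops, with a common neighbor relaying diagonal moves. Each node designates one of its sites in $\{0,\dots,L-1\}^2$, places its value there, and reads its output there. All other sites of this square hold $0$. We write $x(i,t)$ for the value at site $(i,t)$, so these values sum to $X$.

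\subsection{Stage 1: Counting}

Each row $i<L$ runs one counter for each level $j=0,\dots,J$. The counter performs \emph{steps} $(j,i,m)$ for $0\le m<L/2^j$. The input of a step is $u_0(i,m)=x(i,m)$ at level $0$, and
\begin{equation}\label{eq:input}
u_j(i,m)=\frac14\sum_{i'\in\{i,\ i\oplus2^{j-1}\}}\ \sum_{m'\in\{2m,\,2m+1\}}c_{j-1}(i',m')
\end{equation}
at level $j\ge1$, where $\oplus$ is bitwise exclusive or. Starting from $a_j(i,0)=0$, the step produces a \emph{carry} $c_j(i,m)\in\{0,1\}$ and a \emph{residue} $a_j(i,m+1)\in[0,1)$ by
\begin{equation}\label{eq:step}
a_j(i,m)+u_j(i,m)=c_j(i,m)+a_j(i,m+1).
\end{equation}
The legal carries are $0$ and $1$. The legal residues are the multiples of $2^{-b}$ in $[0,1)$ at level $0$, and the multiples of $1/4$ in $[0,1)$ at higher levels. Let $\bar a_j(i)=a_j(i,L/2^j)$ be the final residue.

Step $(j,i,m)$ is performed at site $(i,\tau_j(m))$, where
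\[
\tau_j(m)=2^j(m+2)-2\le 2L-2 .
\]
Its outputs travel along \emph{wires} that advance one column per move. The residue goes straight along row $i$ to the next step. For $j<J$, the carry is needed in rows $i$ and $i\oplus2^j$ at column $\tau_{j+1}(\lfloor m/2\rfloor)$. This column lies $2^j$ or $2^{j+1}$ columns ahead. One copy of the carry goes straight. The other makes $2^j$ diagonal moves and then goes straight.

All wires that make the same move share one message. Thus a site receives at most three messages from the previous column, performs its steps, and sends at most three messages to the next column.

\subsection{Stage 2: Reading the Counters}

The wires carrying $\bar a_0(i),\dots,\bar a_J(i)$ and $c_J(i,0)$ continue to the end of row $i$. They then return together along the whole row, so every site in the row sees these values. Each column $\ell<L$ passes a running sum from row $L-1$ up to row $0$ and computes
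\begin{equation}\label{eq:thread}
T_\ell=4^Jc_J(\ell,0)+\sum_{j=0}^J4^j\sum_{i\equiv\ell\ (\mathrm{mod}\ 2^j)}\bar a_j(i).
\end{equation}
Since $T_\ell\le3L^2$, the legal values from now on are the multiples of $2^{-b}$ in $[0,3L^2]$.

The steps $(j,i,m)$ with $i\equiv\ell\pmod{2^j}$ form \emph{thread} $\ell$. A thread is an ordinary hierarchy, in which each aligned strip of $2^j$ rows is represented by one of its rows. Without faults, every thread returns $T_\ell=X$.

\subsection{Stage 3: Agreement}

We use two operations inside an $s\times s$ square of sites, where $s\ge8$ is a power of two. Number its rows and columns from $0$. Each column stores its value at its top site.

\emph{Fetch.} Let $\pi$ map columns to columns, with at most eight preimages for each column. Column $p$ obtains the value of column $\pi(p)$ along the path that goes down column $\pi(p)$ to row $p$, along row $p$, and up column $p$. Each site lies on at most ten of these paths.

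\emph{Select}$_k$, for $0\le k\le7$. Sort the $s$ values by odd-even transposition sort, which consists of $s$ layers of comparisons between adjacent columns \cite[Section 5.3.4]{knuth}. Each row performs one layer and passes the values down. The results return up their columns. Column $p$ then fetches the result from column $ks/8+(p\bmod s/8)$.

To each dyadic interval $Q\subseteq\{0,\dots,L-1\}$ of $s\ge8$ columns, assign the square with these columns and with rows $2L-2s,\dots,2L-s-1$. These squares are disjoint, and the squares of the two halves of $Q$ lie directly below the square of $Q$. Stage 3 runs Algorithm~\ref{alg:agree} on $Q=\{0,\dots,L-1\}$ with the values $T_\ell$. The \emph{fast variant} of multiscale counting runs a single Select$_3$ on this square instead.

\begin{algorithm}
\caption{Agree$(Q)$, run in the square of $Q$, with $s=|Q|$}\label{alg:agree}
\begin{algorithmic}[1]
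\IF{$s>8$}
\FOR{each half $Q'$ of $Q$, one after the other}
\STATE Apply Select$_1$, Select$_3$ and Select$_6$, each to the current values. Column $p$ calls the results $\mathrm{lo}_p$, $\mathrm{mid}_p$ and $\mathrm{hi}_p$.
\STATE For $p\in Q'$, send $\mathrm{mid}_p$ down column $p$. Run Agree$(Q')$ on these values, and send its outputs back up their columns.
\STATE Each $p\in Q$ fetches, as $w_p$, the output of the column $\pi(p)\in Q'$ with $\pi(p)\equiv p\pmod{s/2}$.
\STATE Each $p\in Q$ replaces its value by the median of $\mathrm{lo}_p$, $w_p$ and $\mathrm{hi}_p$.
\ENDFOR
\ENDIF
\STATE Output the result of Select$_3$ on the current values.
\end{algorithmic}
\end{algorithm}

\subsection{Stage 4: Dissemination}

This stage takes place in $\{0,\dots,L-1\}^2$. Each column passes its output down its whole length. Row $i$ takes the value of column $i$ at site $(i,i)$ and passes it along the row in both directions. The diagonal $\{(i,t):t-i=d\}$ takes the value of column $d$ at $(0,d)$ if $d\ge0$, and the value of row $-d$ at $(-d,0)$ if $d<0$, and passes it along. Each site outputs the median of its three values, divided by $n$.

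\section{Main Results}\label{sec:res}

Throughout, $C$ and $c$ denote positive absolute constants, which may change between statements.

\begin{thm}\label{th:grid}
On the synchronous $\sqrt n\times\sqrt n$ grid, every correct node sends at most $C$ messages in multiscale counting. For every $f\ge0$ and every set of $f$ faulty nodes, all but at most $Cf^2$ correct nodes output the same number $y$, and
\[
|y-\ave|\le Cf^2/n .
\]
The algorithm takes $O(\sqrt n\log n)$ rounds. The fast variant takes $O(\sqrt n)$ rounds and has the same guarantees, except that the accurate outputs need not be identical.
\end{thm}

In particular, every node obtains the exact average when $f=0$.

A random geometric graph has $n$ independent uniform points in the unit square, joined when their distance is at most $r$. For this topology we use the \emph{reliable local broadcast} model of radio networks \cite{koo}: every transmission, including one by a faulty node, is heard identically by all neighbors of the sender. Put $\Delta=nr^2$, and divide the square into $M\times M$ equal cells with $M=\lceil\sqrt5/r\rceil$. A cell is \emph{captured} if at least half of its nodes are faulty.

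\begin{thm}\label{th:rgg}
Assume reliable local broadcast, $\Delta\ge100\log n$ and $r\le1/4$. With probability $1-o(1)$ over the node positions, the following holds for a deterministic algorithm in which each correct node makes at most $C$ broadcasts. For every set of $f$ faulty nodes, if $g$ cells are captured, then all but at most $Cg^2\Delta$ correct nodes output the same number $y$, and
\[
|y-\ave|\le (f+Cg^2\Delta)/n .
\]
Moreover $g\le28f/\Delta$, so the error is $O((f+f^2/\Delta)/n)$ and there are $O(f^2/\Delta)$ exceptions.
\end{thm}

For general graphs we consider faulty \emph{links}, on which the adversary may alter or drop every message. A faulty node is modeled by making all of its links faulty. Let $D(k)$ be the maximum, over all sets of at most $k$ links, of the number of nodes left outside a largest component when these links are deleted.

\begin{thm}\label{th:gen}
For every connected graph with $n\ge3$ nodes there are a number $\kappa=O(\log^8n)$ and a deterministic synchronous algorithm, designed for that graph, that schedules at most $\kappa$ messages on each link and has the following property. For every $f$ and every set of $f$ faulty links, all but at most $2D(\kappa f)$ nodes output a number within $2D(\kappa f)/n$ of $\ave$.
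\end{thm}

The last theorem shows that the error bounds of Theorems~\ref{th:grid} and~\ref{th:rgg} have the optimal order in $f$. It also shows that Theorem~\ref{th:gen} is optimal up to constants and the factor $\kappa$ in the number of faults.

\begin{thm}\label{th:low}
Consider any deterministic algorithm, with no limit on communication, and faulty nodes or links that simply stay silent.
\begin{enumerate}
\item On the grid with $1\le f\le\sqrt n/2$ faulty nodes, there is an execution in which at least $n/4$ correct nodes have error at least $f^2/(4n)$. There is also one in which at least $f(f-1)/4$ correct nodes have error at least $1/4$.
\item In the setting of Theorem~\ref{th:rgg}, with probability $1-o(1)$, for every $f\le c\sqrt{n\Delta}$ there is an execution with at most $f$ faulty nodes in which at least $n/4$ correct nodes have error at least $c(f+f^2/\Delta)/n$.
\item On any connected graph with at most $f$ faulty links, there is an execution in which at least $n/4$ nodes have error at least $D(f)/(6n)$. There is also one in which at least $D(f)/6$ nodes have error at least $1/4$.
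\end{enumerate}
\end{thm}

\section{Analysis}\label{sec:an}

\subsection{Proof of Theorem \ref{th:grid}}

Call a site \emph{faulty} if its host node, or one of the eight nodes around the host, is faulty. The number $\varphi$ of faulty sites is $O(f)$. A site that is not faulty follows the algorithm, and its messages arrive unchanged. Whenever we refer to a value received or stored at a faulty site and no such value is otherwise defined, we fix an arbitrary legal one.

We may assume
\begin{equation}\label{eq:few}
\varphi\le L/3200,
\end{equation}
since otherwise $Cf^2\ge n$ for a large $C$ and the accuracy claim is empty.

\begin{lem}\label{lem:wires}
For each site and each level $j$, at most ten steps of level $j$ are performed at the site or have an outgoing wire through it.
\end{lem}

\begin{proof}
The wires that continue into Stage 2 stay in their row, and they account for one step of each level. Every other wire leaving $(j,i,m)$ lies between columns $\tau_j(m)$ and $\tau_j(m)+2^{j+1}$. Consecutive steps are $2^j$ columns apart, so a given column leaves at most three choices of $m$. A wire either goes straight, starts diagonally up, or starts diagonally down. Given $m$ and this shape, the site determines the starting row $i$. This gives at most nine further steps.
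\end{proof}

We first bound the cost. By Lemma~\ref{lem:wires}, a message in Stage 1 contains $O(b+1)$ bits for level $0$ and $O(1)$ bits for each other level, so it has $O(b+\log n)$ bits. Each site sends $O(1)$ messages in Stages 1, 2 and 4, and these stages take $O(L)$ rounds. In Stage 3, Agree$(Q)$ is called once for each $Q$. Apart from its recursive calls, it uses $O(1)$ messages per site of its own square, and the squares are disjoint. Its duration satisfies $t(s)=2t(s/2)+O(s)$, so $t(L)=O(L\log L)$. A single Select takes $O(L)$ rounds. This proves the claims about messages and rounds.

The next lemma is the central estimate.

\begin{lem}\label{lem:threads}
For all but at most $L/8$ values of $\ell$, we have $|T_\ell-X|\le10^6\varphi^2$.
\end{lem}

\begin{proof}
Call a step \emph{touched} if its site, or a site on one of its outgoing wires, is faulty. By Lemma~\ref{lem:wires}, each level has at most $10\varphi$ touched steps.

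Fix a column $\ell$ that contains no faulty site, and a step $(j,i,m)$ of thread $\ell$. If $j<J$, exactly one of the rows $i$ and $i\oplus2^j$ is congruent to $\ell$ modulo $2^{j+1}$. Hence exactly one copy of the carry is read by a step of the thread. If $j=J$, the carry is read by column $\ell$. The residue is read by the next step of the same counter, or by column $\ell$ if it is final. Conversely, every wire entering a step of the thread comes from a step of the thread.

Define the \emph{defect} of the step as
\[
4^j\big(c_{\rm out}+a_{\rm out}-a_{\rm in}-u\big).
\]
Here $c_{\rm out}$ and $a_{\rm out}$ are the values that arrive at the readers just described. The term $a_{\rm in}$ is the residue that arrives at the step, with $a_{\rm in}=0$ when $m=0$. The term $u$ is the true value $x(i,m)$ if $j=0$, and otherwise is \eqref{eq:input} evaluated on the carries that arrive.

Sum the defects over the thread. Each residue that is not final cancels. Each carry of a level $j<J$ also cancels, because it leaves with weight $4^j$ and enters with weight $4^{j+1}/4$. By \eqref{eq:thread}, what remains is $T_\ell-X$. An untouched step has defect zero by \eqref{eq:step}. A touched step of level $j$ has defect at most $2\cdot4^j$ in absolute value, because all arriving values are legal. Therefore
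\begin{equation}\label{eq:defect}
|T_\ell-X|\le\sum_{j=0}^J2\cdot4^jN_j(\ell),
\end{equation}
where $N_j(\ell)$ is the number of touched steps of level $j$ in thread $\ell$. A step of level $j$ belongs to exactly $L/2^j$ threads, so
\begin{equation}\label{eq:count}
\sum_\ell N_j(\ell)\le10\varphi L/2^j .
\end{equation}

If $\varphi=0$, the lemma follows. Otherwise choose the integer $k$ with $320\varphi\le2^k<640\varphi$. By \eqref{eq:count}, at most $10\varphi L/2^k\le L/32$ threads contain a touched step of level above $k$. For the lower levels,
\[
\sum_\ell\sum_{j\le k}2\cdot4^jN_j(\ell)\le20\varphi L\sum_{j\le k}2^j\le40\varphi L\,2^k .
\]
So the inner sum exceeds $1280\varphi2^k$ for at most $L/32$ threads. Finally, at most $\varphi\le L/32$ columns contain a faulty site. For every remaining $\ell$, \eqref{eq:defect} gives $|T_\ell-X|\le1280\varphi2^k\le10^6\varphi^2$.
\end{proof}

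We turn to Stage 3. For $s$ values with sorted order $z_0\le\dots\le z_{s-1}$, define the \emph{windows}
\[
W_k=[z_{ks/8},\ z_{(k+1)s/8-1}],\qquad 0\le k\le7 .
\]
If all but at most $s/8$ of the values lie in an interval $I$, then $W_1,\dots,W_6$ are contained in $I$.

\begin{lem}\label{lem:select}
If a square contains $\psi$ faulty sites, then all but at most $60\psi$ outputs of Select$_k$ lie in the window $W_k$ of its inputs.
\end{lem}

\begin{proof}
Let $h$ be a nondecreasing function with values in $\{0,1\}$. Apply $h$ to every value in the actual run, and in a fault-free run on the same inputs. Since $h$ commutes with minimum and maximum, both runs become runs of the sorting network on bits. A comparator does not increase the Hamming distance between two bit vectors. A faulty site alters at most two entries in its layer, and at most one on the way back up. Hence the two sorted bit vectors differ in at most $3\psi$ positions.

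Use this once with $h(z)=\mathbf 1\{z\ge\min W_k\}$ and once with $h(z)=\mathbf 1\{z>\max W_k\}$. It follows that at most $6\psi$ of the positions $ks/8,\dots,(k+1)s/8-1$ hold a value outside $W_k$. Each of them is fetched by eight columns. At most $10\psi$ fetch paths contain a faulty site. The total is at most $58\psi$.
\end{proof}

Let $\varphi_Q$ be the number of faulty sites that lie in the columns of $Q$, in or below the square of $Q$. The counts for the two halves of $Q$ sum to at most $\varphi_Q$.

\begin{lem}\label{lem:agree}
Let $s=|Q|$ and $\varphi_Q\le s/3200$. Suppose that all but at most $s/8$ inputs of Agree$(Q)$ lie in an interval $I$. Then there is $Y\in I$ such that all but at most $60\varphi_Q$ outputs equal $Y$.
\end{lem}

\begin{proof}
We use induction on $s$. If $s=8$, then $\varphi_Q=0$ and all outputs equal $z_3\in I$.

Let $s>8$, and consider one iteration of the loop, with half $Q'$. Call a column $p$ \emph{regular} if
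\[
\mathrm{lo}_p\in W_1,\qquad \mathrm{mid}_p\in W_3,\qquad \mathrm{hi}_p\in W_6,
\]
and none of the sites counted by $\varphi_Q$ lies in column $p$, in column $\pi(p)$, or on the fetch path of $p$ in line 5. By Lemma~\ref{lem:select}, at most $(180+2+10)\varphi_Q\le200\varphi_Q\le s/16$ columns are not regular.

Suppose that all but at most $s/8$ values lie in an interval $I'$ when the iteration starts, so that $W_1,W_3,W_6\subseteq I'$. We make two observations.

(i) Every regular column ends with a value in $[\mathrm{lo}_p,\mathrm{hi}_p]\subseteq I'$, whatever the recursive call returns. So all but at most $s/8$ values still lie in $I'$.

(ii) Suppose also that $\varphi_{Q'}\le\varphi_Q/2$, so that $\varphi_{Q'}\le|Q'|/3200$. All but at most $s/16=|Q'|/8$ inputs of the recursive call lie in $W_3$. By induction, all but at most $30\varphi_Q$ of its outputs equal one number $Y\in W_3\subseteq I'$. Each output is fetched by two columns, and every regular column has $\mathrm{lo}_p\le Y\le\mathrm{hi}_p$. Hence all but at most $260\varphi_Q\le s/8$ columns end with the value $Y$.

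At least one half satisfies the condition in (ii). By (i) with $I'=I$, the hypothesis on the values holds when the iteration for that half starts. After it, all but at most $s/8$ values equal some $Y\in I$. If another iteration follows, (i) with $I'=\{Y\}$ shows that this remains true. In the last line we then have $W_3=\{Y\}$, and Lemma~\ref{lem:select} completes the induction.
\end{proof}

Let $I=[X-10^6\varphi^2,\ X+10^6\varphi^2]$. By \eqref{eq:few} and Lemmas~\ref{lem:threads} and~\ref{lem:agree}, all but at most $60\varphi$ columns enter Stage 4 with the same value $Y\in I$.

Call a column \emph{spoiled} if it is one of these exceptions or contains a faulty site. Call a row or diagonal spoiled if it contains a faulty site or takes its value from a spoiled line. There are at most $61\varphi$ spoiled columns, $62\varphi$ spoiled rows and $124\varphi$ spoiled diagonals. Two lines of different directions share at most one site. So at most $3(124\varphi)^2$ sites lie on two or more spoiled lines, and these include the faulty sites of the square. Every other site receives $Y$ at least twice and outputs $y=Y/n$. Since $\varphi=O(f)$, this proves the accuracy claim.

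For the fast variant, Lemmas~\ref{lem:threads} and~\ref{lem:select} show that all but at most $60\varphi$ columns enter Stage 4 with values in $I$. The same count applies, because the median of three numbers lies in $I$ whenever two of them do. \hfill$\square$

\subsection{Proof of Theorem \ref{th:rgg}}

Two nodes in the same cell, or in cells that share a side, are at distance at most $\sqrt5/M\le r$, so they are neighbors. Since $r\le1/4$, we have $M\le2.5/r$. The expected population $\mu=n/M^2$ of a cell therefore satisfies $\Delta/7\le\mu\le\Delta/5$, and in particular $\mu\ge14\log n$. By Chernoff bounds, a given cell has population outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}\le2n^{-7/4}$. There are at most $n$ cells, so with probability $1-o(1)$ all populations lie in this range. Assume that they do. A captured cell then contains at least $\mu/4$ faulty nodes, which gives $g\le28f/\Delta$.

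Each node first broadcasts its value. All correct nodes of a cell hear the same announcements from its members, so they compute the same sum $\sigma$ of legal values. For a cell with no correct node, let $\sigma$ be its true sum. The total of these sums differs from $X$ by at most $f$. Let $\beta$ be the power of two in $[2\mu,4\mu)$. Then $\sigma/\beta$ lies in $[0,1]$ and has $b+O(\log n)$ bits.

The cells now run multiscale counting on the $M\times M$ grid with the values $\sigma/\beta$. Every correct node simulates the grid node of its own cell. To send a grid message, all members of a cell broadcast it. A receiver adopts the message sent by more than half of the members, and treats the message as missing if there is none.

The correct nodes of a cell hear identical broadcasts from each adjacent cell. By induction on time, they always have identical states. A cell that is not captured therefore behaves as a correct grid node, and the simulation has at most $g$ faulty grid nodes. By Theorem~\ref{th:grid}, all but $O(g^2)$ cells obtain the same estimate $Y$ of $\sum\sigma/\beta$, with error $O(g^2)$. Their correct nodes output $y=\beta Y/n$. The error is at most $(f+O(g^2\Delta))/n$, and the remaining cells contain $O(g^2\Delta)$ nodes. Each node makes $O(1)$ broadcasts. \hfill$\square$

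\subsection{Proof of Theorem \ref{th:gen}}

Write $\partial S$ for the set of links with exactly one end in $S$. We use the following form of the decomposition theorem of R\"acke \cite{racke}; see also Bienkowski, Korzeniowski and R\"acke \cite{bkr}.

\begin{quote}
Every connected graph has a tree with leaf set $V$ and diameter $O(\log n)$ with the following property. Consider any list of pairs of nodes such that each cut $(S,V\setminus S)$ defined by a tree edge separates at most $\lambda|\partial S|$ pairs. Then unit flows between all the pairs can be routed in the graph with load $O(\lambda\log^4n)$ on every link.
\end{quote}

For $\lambda\ge1$, randomized rounding \cite{rt} replaces each flow by a single path and keeps this order of load. Root the tree at an internal node none of whose subtrees has more than $n/2$ leaves, and suppress nodes with one child. A \emph{cluster} is the set of leaves below a tree node. Each node of $G$ lies in $O(\log n)$ clusters, and every cluster other than $V$ has at most $n/2$ nodes.

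\emph{Committees.} A \emph{port} of a cluster $S$ is a pair $(v,e)$, where $e\in\partial S$ and $v$ is the end of $e$ in $S$. Node $v$ does the work of this port. For a cluster $H$ that is not a single node, let $Z_H$ be the set of all ports of its children. Every port of $H$ belongs to $Z_H$.

For each such $H$, arrange its children as the leaves of a binary tree of depth $O(\log n)$. Each node of this binary tree is a set $A$ of children of $H$, which we call a \emph{group}. Let $V(A)$ be the union of the clusters in $A$. The \emph{committee} $Z(A)$ is the set of all their ports, and it is nonempty because $G$ is connected.

Join these binary trees into one \emph{group tree}: for $H\ne V$, make the group of all children of $H$ the only child of the group $\{H\}$. This joining edge and the edges of the binary tree of $H$ are said to \emph{belong} to $H$. The two committees at the ends of such an edge are nested subsets of $Z_H$. The leaves of the group tree correspond to the nodes of $G$.

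The following lemma is proved in the Appendix.

\begin{lem}\label{lem:transfer}
Let $P$ and $P'$ be nonempty sets of ports, one containing the other. There is a fixed procedure, called a transfer from $P$ to $P'$, that uses only the ports in $P\cup P'$, each sending and receiving $O(\log^2n)$ messages, with the following property for every interval $I$. If at least $9/10$ of $P$ start with values in $I$, and fewer than $\min(|P|,|P'|)/40$ messages are corrupted, then at least $19/20$ of $P'$ end with values in $I$.
\end{lem}

\emph{The algorithm.} The ports of the cluster $\{v\}$ start with $x_v$. Going up the group tree, each group $A$ transfers its values to the committee of its parent. Each receiving port clips the result to $[0,|V(A)|]$ and adds the results from the one or two children. The values of the root committee are then transferred down every edge of the group tree. Finally, node $v$ outputs a median of the values at the ports of $\{v\}$, divided by $n$.

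\emph{Cost.} A port in $Z_H$ lies in $O(\log n)$ groups of the binary tree of $H$. It therefore takes part in $O(\log n)$ transfers on edges belonging to $H$, and in $O(\log^3n)$ of their messages.

Fix a cluster $S\neq V$. Messages on edges belonging to $H$ have both ends in $H$, so $S$ can separate their ends only if $S\subsetneq H$. In that case $S$ lies inside a child of $H$. A link that leaves this child from a node of $S$ also leaves $S$, so at most $|\partial S|$ ports of $Z_H$ are located in $S$. There are $O(\log n)$ such clusters $H$. Hence $S$ separates $O(\log^4n)|\partial S|$ messages in total. We can thus fix a path for every message so that each link lies on at most $\gamma=O(\log^8n)$ paths. Put $\kappa=40\gamma$.

\emph{Accuracy.} At most $\gamma f$ messages use a faulty link, and we call these corrupted. Consider an edge of the group tree with lower end $A$, and let $A^*$ be an end with the smaller committee. We have $V(A^*)=V(A)$: in a binary tree $A^*=A$, and the two ends of a joining edge cover the same nodes. Call the edge \emph{broken} if its two transfers together contain at least $|Z(A^*)|/40$ corrupted messages. Let $U$ be the union of the sets $V(A)$ over all broken edges.

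We claim that in the upward pass, at least $9/10$ of each committee $Z(A)$ hold values within $|U\cap V(A)|$ of $\sum_{v\in V(A)}x_v$. This is clear at the leaves. Suppose it holds for $A$, and consider the edge to its parent. If the edge is broken, then $V(A)\subseteq U$, and clipping gives the stated error bound at every receiving port. If it is not broken, Lemma~\ref{lem:transfer} gives the bound at $19/20$ of the receiving ports, and clipping does not increase the error. A parent has at most two children, with disjoint node sets, so the claim holds for the parent.

In particular, $9/10$ of the root committee hold values within $|U|$ of $X$. If $v\notin U$, no edge between the root and $v$ is broken. Repeated use of Lemma~\ref{lem:transfer} then shows that $v$ outputs a number within $|U|/n$ of $\ave$.

It remains to bound $|U|$. Let $K$ be the union of $\partial S$ over all clusters $S\in A^*$ and all broken edges. Different edges use different messages, so
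\[
|K|\le\sum_{\text{broken edges}}|Z(A^*)|\le40\gamma f=\kappa f .
\]
The set $U$ is a union of clusters $S\ne V$ with $\partial S\subseteq K$. Take a largest component of $G-K$. If it is disjoint from $U$, then $|U|\le D(\kappa f)$. Otherwise it lies inside one of these clusters and has at most $n/2$ nodes, so $D(\kappa f)\ge n/2\ge|U|/2$. In both cases $|U|\le2D(\kappa f)$. \hfill$\square$

\subsection{Are the Bounds Optimal? Proof of Theorem \ref{th:low}}

Let $R$ be a set of correct nodes that receives nothing from outside $R$ once the faults are silent. Compare the input that is $0$ everywhere with the input that is $0$ on $R$ and $1$ elsewhere. The nodes of $R$ give the same outputs in both executions, while the averages differ by $1-|R|/n$. Hence, in one of the two executions,
\begin{equation}\label{eq:ind}
\text{at least $|R|/2$ nodes of $R$ have error at least }\frac{n-|R|}{2n}.
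\end{equation}

For part 1, number the grid coordinates from $0$ and silence the $f$ nodes with $i+t=f-1$. The corner behind them has $f(f-1)/2$ nodes. Together with the silent nodes it has $f(f+1)/2$ nodes, a number between $f^2/2$ and $n/4$. Apply \eqref{eq:ind} to the remaining nodes, and then to the corner.

For part 2, assume that all cell populations lie in $[\mu/2,2\mu]$. Silencing any $f$ nodes and applying \eqref{eq:ind} to the rest gives error $f/(2n)$. This suffices when $f<30\mu$. Otherwise put $k=\lfloor f/(30\mu)\rfloor$, and silence a band three cells wide around a corner of $k\times k$ cells. The band has at most $6k+9\le15k$ cells, and hence at most $f$ nodes. Its width $3/M$ exceeds $r$, so it separates the corner. The corner has between $k^2\mu/2$ and $2k^2\mu$ nodes, which is $\Theta(f^2/\Delta)$. For a small $c$, the corner and the band contain at most $n/2$ nodes. Applying \eqref{eq:ind} to the rest gives error $\Omega(f^2/(n\Delta))$. The larger of the two bounds proves the claim.

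For part 3, delete a set of at most $f$ links that attains $D(f)$. We find a union $U$ of components with $D(f)/3\le|U|\le n/2$. If a component has at least $n/2$ nodes, let $U$ be its complement. Otherwise add components in decreasing order of size until the total reaches $n/3$. The total is then below $2n/3$, so this union or its complement has between $n/3$ and $n/2$ nodes. Silence $\partial U$, and apply \eqref{eq:ind} to $V\setminus U$ and to $U$. \hfill$\square$

\section{Practical Considerations}\label{sec:prac}

\textbf{What happens if nodes crash or messages are lost?} A node that stops in the middle of the computation is one faulty node. On the grid, a lost message can be charged to its sender, so Theorem~\ref{th:grid} covers any $f$ crashes and losses without acknowledgements. It does not cover the model simulated in \cite{tr}, in which every message is lost with constant probability.

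\textbf{Can a constant fraction of the nodes be faulty?} On a random geometric graph it can, if the faults are random. Suppose that each node is faulty independently with a fixed probability $p<1/2$. By Hoeffding's inequality, a cell with at least $\mu/2$ nodes is captured with probability at most $\exp(-(1/2-p)^2\mu)$. If $\Delta/\log n$ exceeds a constant depending on $p$, then $g=0$ with probability $1-o(1)$. By Theorem~\ref{th:rgg}, all correct nodes then agree on a number within $f/n$ of the average.

\textbf{Can the nodes take a common decision?} Yes. Give each grid node a bit, and round the output to the nearer of $0$ and $1$. All but $O(f^2)$ correct nodes decide the same bit. If $f\le c\sqrt n$ and all correct nodes start with the same bit, then $y$ is within $(f+Cf^2)/n<1/2$ of that bit, so it is the one decided. Theorem~\ref{th:grid} therefore gives almost-everywhere Byzantine agreement on the grid with $O(1)$ messages per node.

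\textbf{How large are the constants?} We have not optimized them, and the values given by the proofs are too large to be informative for networks of a few thousand nodes. Our results are scaling laws, and we report no simulations.

\section{Discussion and Future Work}\label{sec:disc}

On synchronous grids, and on random geometric graphs with reliable local broadcast, the best possible order of worst-case Byzantine error costs only a constant factor more messages than a spanning tree. Hierarchy is compatible with robustness because each representative is trusted with a single digit, and many choices of representatives can share the same packets. Unlike gossip, however, the algorithm follows a fixed schedule, and it relies on synchrony to proceed past silent nodes.

Three questions remain open. The first is whether exact agreement on the grid can be reached in $O(\sqrt n)$ rounds with the same message cost and accuracy. The second is whether a constant number of messages per node can protect the grid against a constant density of random faults and order $\sqrt n$ adversarial faults together. The third is whether the factor $\kappa$ inside $D(\kappa f)$ can be made constant, and whether Theorem~\ref{th:gen} has an analogue in which a faulty node of high degree counts as one fault.

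\appendices
\section{Proof of Lemma \ref{lem:transfer}}

There are at most $n^2$ ports. Choose a chain of nested sets from $P$ to $P'$ in which consecutive sizes differ by a factor of at most two, and which has at least one and at most $O(\log n)$ steps. Every set in the chain has at least $\min(|P|,|P'|)$ elements.

Consider one step, from a set $B$ to a set $B'$. Give each port of $B'$ a list of $d=401$ independent uniform samples from $B$. The port receives the values of the ports on its list and keeps their median.

Fix $B_0\subseteq B$ with $|B_0|\le|B|/10$. Call a port of $B'$ \emph{misled} if more than half of its list lies in $B_0$. This has probability at most $2^d10^{-d/2}\le(2/3)^d$, independently for different ports. There are at most $2^{|B|}\le4^{|B'|}$ choices of $B_0$. So the probability that some $B_0$ misleads more than $|B'|/40$ ports is at most
\[
4^{|B'|}\,2^{|B'|}\,(2/3)^{d|B'|/40}\le\big(8\,(2/3)^{10}\big)^{|B'|}<\tfrac14 .
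\]
Each port of $B$ is sampled at most $2d$ times in expectation. By a Chernoff bound, with probability at least $1/2$ no port is sampled more than $O(\log n)$ times. Fix lists with both properties for every step. Each port then sends and receives $O(\log^2n)$ messages in total.

Suppose that at least $9/10$ of $B$ hold values in $I$, and let $B_0$ consist of the others. A port of $B'$ that is not misled and receives no corrupted message keeps a value in $I$. At most $|B'|/40$ ports are misled, and fewer than $|B'|/40$ receive a corrupted message. Hence at least $19/20$ of $B'$ hold values in $I$. The lemma follows by induction along the chain. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{dimakis} A. G. Dimakis, A. D. Sarwate, and M. J. Wainwright, ``Geographic gossip: Efficient averaging for sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
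\bibitem{benezit} F. B\'en\'ezit, A. G. Dimakis, P. Thiran, and M. Vetterli, ``Order-optimal consensus through randomized path averaging,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{narayanan} H. Narayanan, ``Geographic gossip on geometric random graphs via affine combinations,'' arXiv:cs/0612012.
\bibitem{tr} K. I. Tsianos and M. G. Rabbat, ``Multiscale gossip for efficient decentralized averaging in wireless packet networks,'' arXiv:1011.2235.
\bibitem{lsp} L. Lamport, R. Shostak, and M. Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 4, 1982.
\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' in \emph{Proc. ICML}, 2025.
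\bibitem{haeupler} B. Haeupler, M. Kaufmann, R. R. Ravi, and U. Schaller, ``Adversarially-robust gossip algorithms for approximate quantile and mean computations,'' arXiv:2502.15320.
\bibitem{dppu} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, ``Fault tolerance in networks of bounded degree,'' \emph{SIAM J. Comput.}, vol. 17, 1988.
\bibitem{cgo} N. Chandran, J. A. Garay, and R. Ostrovsky, ``Edge fault tolerance on sparse networks,'' in \emph{Proc. ICALP}, 2012.
\bibitem{bm} M. Bafna and D. Minzer, ``Constant degree networks for almost-everywhere reliable transmission,'' arXiv:2501.00337.
\bibitem{mt} A. Maurer and S. Tixeuil, ``A scalable Byzantine grid,'' in \emph{Proc. ICDCN}, 2013.
\bibitem{vn} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}, 1956.
\bibitem{yy} A. C. Yao and F. F. Yao, ``On fault-tolerant networks for sorting,'' \emph{SIAM J. Comput.}, vol. 14, 1985.
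\bibitem{bgp} P. Berman, J. A. Garay, and K. J. Perry, ``Bit optimal distributed consensus,'' in \emph{Computer Science: Research and Applications}, 1992.
\bibitem{cw} B. A. Coan and J. L. Welch, ``Modular construction of a Byzantine agreement protocol with optimal message bit complexity,'' \emph{Inf. Comput.}, vol. 97, 1992.
\bibitem{lp} A. Lewis-Pye, ``Reaching univalency with subquadratic communication,'' arXiv:2602.05356.
\bibitem{sw} D. Stolz and R. Wattenhofer, ``Byzantine agreement with median validity,'' in \emph{Proc. OPODIS}, 2015.
\bibitem{racke} H. R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. FOCS}, 2002.
\bibitem{bkr} M. Bienkowski, M. Korzeniowski, and H. R\"acke, ``A practical algorithm for constructing oblivious routing schemes,'' in \emph{Proc. SPAA}, 2003.
\bibitem{ks} V. King and J. Saia, ``Breaking the $O(n^2)$ bit barrier: Scalable Byzantine agreement with an adaptive adversary,'' \emph{J. ACM}, vol. 58, 2011.
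\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming, Vol. 3: Sorting and Searching}, 2nd ed. Addison-Wesley, 1998.
\bibitem{koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. PODC}, 2004.
\bibitem{rt} P. Raghavan and C. D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol. 7, 1987.
\end{thebibliography}

\end{document}
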